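# The 𝒰-Lagrangian of the Sum of the Largest Eigenvalues without Transversality

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $f$ be the sum of the $k$ largest eigenvalues of an affine family of symmetric matrices. Huang, Lu, Yuan and Li state that, under transversality, the $\mathcal U$-Lagrangian of $f$ is $C^\infty$ for every subgradient. We study this function without transversality. For relative interior subgradients we describe it through an analytic obstruction map. This gives analyticity when the map vanishes, and the first possibly nonsmooth term otherwise. When transversality fails by one dimension, we obtain a necessary and sufficient condition for $C^\infty$ smoothness at almost every subgradient. For every subgradient we prove a second-order expansion with a power remainder. Its second-order term is half the squared support function of a linear image of a compact spectrahedron. Conversely, every such set containing the origin occurs, even under transversality. In particular, the quoted statement can fail on the relative boundary of the subdifferential. For the function of a matrix variable we determine exactly which subgradients give a smooth $\mathcal U$-Lagrangian.

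**KEYWORDS** $\mathcal{VU}$-decomposition; $\mathcal U$-Lagrangian; sum of eigenvalues; second-order expansion; transversality

**MATHEMATICAL SUBJECT CLASSIFICATION** 49J52; 15A18; 52A41; 90C22

## 1. Introduction

Sums of extreme eigenvalues are minimized in structural design, control and graph partitioning; see the survey [1]. These functions are convex. They lose differentiability where eigenvalues coalesce, and minimization tends to produce such points.

Their first-order theory is due to Overton and Womersley [2] and to Hiriart-Urruty and Ye [3]. Second-order methods [4, 5] work on the set where the multiplicity is constant. Lemaréchal, Oustry and Sagastizábal [6] gave this idea an intrinsic form: minimizing out the nonsmooth directions $\mathcal V$ leaves a function on $\mathcal U=\mathcal V^\perp$, the $\mathcal U$-Lagrangian. For the largest eigenvalue, Oustry [7] proved it smooth under transversality, for subgradients in the relative interior of the subdifferential.

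We consider the model
$$(P)\qquad \min_{x\in\mathbb R^m} f(x):=F_k(A(x)),\qquad F_k=\lambda_1+\dots+\lambda_k,$$
where $A:\mathbb R^m\to S_n$ is affine and $\lambda_1\ge\dots\ge\lambda_n$. The main result of Huang, Lu, Yuan and Li [8, Theorem 3.4] states that, under transversality, the $\mathcal U$-Lagrangian of $f$ is $C^\infty$ with an explicit Hessian for *every* subgradient.

For relative interior subgradients, smoothness also follows from the theories of primal-dual gradient structure [9] and partial smoothness [10, 11, 12]. These theories rest on a smooth track of $\mathcal V$-minimizers. For the same subgradients, second epi-derivatives [13, 14] give the second-order term without transversality. At a boundary subgradient, however, the $\mathcal V$-minimizers need not exist or stay near the reference point. The stability hypotheses of second-order perturbation theory [15] then fail, and the epi-derivative can give the wrong answer (Remark 5.1). Recent work on degenerate semidefinite programs [16, 17] weakens the hypotheses of Newton methods, which is a different question.

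Our contributions are as follows.

1. For relative interior subgradients, Theorem 3.1 describes the $\mathcal U$-Lagrangian with no constraint qualification. The smoothness and Hessian statements of [8] for these subgradients are the case in which an obstruction space is zero. When that space is a line, Theorem 3.2 characterizes $C^\infty$ smoothness for almost every subgradient. It covers examples that have no common track.
2. For every subgradient, again with no constraint qualification, Theorem 4.1 gives a second-order expansion. The second-order term is computed by a strictly feasible semidefinite program of order at most $2n+1$.
3. Theorem 4.2 shows that this description is exact: all the second-order terms it allows occur under transversality. No remainder exponent above two holds for all data.
4. Theorem 5.1 computes the expansion for $F_k$ itself and lists the subgradients at which smoothness holds. At a multiple eigenvalue of a nonscalar matrix, the Hessian formula of [8] fails for every relative boundary subgradient.

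Several tools are borrowed. The local representation of $f$ is classical [4, 5, 12], and Section 3 applies a Lyapunov–Schmidt reduction to it. Encoding second-order behavior by a convex set is an idea of Hiriart-Urruty and Seeger [18]. Section 4 combines facial reduction [19] with initial forms, as used in Gröbner degenerations. Its weights are related to the fractional rates in semidefinite error bounds [20, 21].

Section 2 collects two representations. Section 3 treats relative interior subgradients, and Section 4 treats arbitrary ones. Section 5 applies the results to $F_k$, and Section 6 concludes.

## 2. Preparation and preliminary results

### 2.1. Notation and terminology

The space $S_n$ of symmetric matrices carries the trace inner product, and $S_n^0$ is its traceless part. We write $\|\cdot\|_2$ for the spectral norm, $\dagger$ for the pseudoinverse, and $h_D$ for the support function of a set $D$. A *spectrahedron* is the solution set of a linear matrix inequality. Constants may depend on the data and on the subgradient.

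Take the reference point to be $0$. Write $A(x)=X+\mathscr Ax$ with $X=\operatorname{Diag}(\lambda_1,\dots,\lambda_n)$. If $k=n$ or $\lambda_k>\lambda_{k+1}$, then $f$ is analytic near $0$ and is its own $\mathcal U$-Lagrangian. We therefore assume throughout that
$$\lambda_p>\lambda_{p+1}=\dots=\lambda_q=:\lambda>\lambda_{q+1},\qquad p<k<q,$$
where $p=0$ and $q=n$ are allowed. Put $r=q-p$ and
$$\alpha=\{1,\dots,p\},\qquad\beta=\{p+1,\dots,q\},\qquad\gamma=\{q+1,\dots,n\}.$$
Let $\mathcal W$ be the set of $x$ for which $A(x)$ has this multiplicity pattern.

By [2], $F_k$ is the support function of $\mathcal F=\{G:0\preceq G\preceq I,\ \operatorname{tr}G=k\}$. Moreover, $\partial f(0)=\{\mathscr A^*G_Z:Z\in\mathcal Z\}$, where
$$G_Z=\operatorname{Diag}(I_p,Z,0),\qquad \mathcal Z=\{Z\in S_r:0\preceq Z\preceq I,\ \operatorname{tr}Z=k-p\}.$$
Let $Jx\in S_r^0$ be the traceless part of $(\mathscr Ax)_{\beta\beta}$. The subspace parallel to $\partial f(0)$ is $\mathcal V=\operatorname{range}J^*$, and $\mathcal U=\ker J$. We call
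$$\mathcal N=\ker J^*\subset S_r^0$$
the *obstruction space*. The transversality condition **(T)** of [8] says that $\mathcal N=\{0\}$.

For $g\in\partial f(0)$, the multiplier set and the $\mathcal U$-Lagrangian are
$$\Lambda=\{Z\in\mathcal Z:\mathscr A^*G_Z=g\},\qquad L(u)=\inf_{v\in\mathcal V}\{f(u+v)-\langle g,v\rangle\}\quad(u\in\mathcal U).$$
Linear maps commute with taking relative interiors [22, Theorem 6.6]. Hence $g\in\operatorname{ri}\partial f(0)$ exactly when some $Z_0\in\Lambda$ satisfies $0\prec Z_0\prec I$.

We say that $L$ has a *Taylor expansion of order $j$* if it equals a polynomial plus $o(\|u\|^j)$ as $u\to0$. For $j=2$ we say that a *$\mathcal U$-Hessian exists*.

We use three standard facts.

- Infimum and supremum commute for a biaffine function on two closed convex sets, one of which is compact [22, Corollary 37.3.2].
- A positive semialgebraic function of $t$ equals $(a+o(1))t^\nu$ as $t\downarrow0$, with $a>0$ and $\nu\in\mathbb Q$ [23].
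- A semialgebraic $C^\infty$ function is analytic [23, Chapter 8].

### 2.2. Two representations

For $Z\in\mathcal Z$ and $Y=\mathscr Ax$, define
$$\mathcal Q_Z(x)=\sum_{i\in\alpha,\ j\notin\alpha}\frac{Y_{ij}^2}{\lambda_i-\lambda_j}+\sum_{j\notin\beta}\frac{Y_{\beta j}^TZY_{\beta j}}{\lambda-\lambda_j}.$$
When $\lambda_1=\dots=\lambda_p$, as assumed in [8], the form $2\mathcal Q_Z|_{\mathcal U}$ is the Hessian given there.

**Lemma 2.1.** *Near $0$ there are analytic maps $\varphi$ into $\mathbb R$ and $\Phi$ into $S_r^0$, with $\Phi^{-1}(0)=\mathcal W$ and $D\Phi(0)=J$, such that the functions $f_Z=\varphi+\langle Z,\Phi\rangle$ satisfy*
$$f=\max_{Z\in\mathcal Z}f_Z,\qquad f_Z(x)=f(0)+\langle\mathscr A^*G_Z,x\rangle+\mathcal Q_Z(x)+O(\|x\|^3).$$
*The remainder is uniform in $Z\in\mathcal Z$.*

*Proof.* The spectral projectors $\Pi_\alpha(x)$ and $\Pi_\beta(x)$ of the two eigenvalue groups are analytic. Let $Q_0$ consist of the columns of $I$ indexed by $\beta$. Perturbation theory [24, Chapter II] gives
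$$Q:=\Pi_\beta Q_0(Q_0^T\Pi_\beta Q_0)^{-1/2}=Q_0+(\lambda I-X)^\dagger YQ_0+O(\|x\|^2).$$
Since $Q^TQ=I$, it follows that
$$B:=Q^TAQ=\lambda I+Y_{\beta\beta}+\big(Y(\lambda I-X)^\dagger Y\big)_{\beta\beta}+O(\|x\|^3).$$
The linear term of $\operatorname{tr}\Pi_\alpha A$ is $\operatorname{tr}Y_{\alpha\alpha}$, and its quadratic term is the first sum in $\mathcal Q_Z$. Finally, $f=\operatorname{tr}\Pi_\alpha A+F_{k-p}(B)$. Take $\Phi$ to be the traceless part of $B$, and $\varphi=\operatorname{tr}\Pi_\alpha A+\frac{k-p}r\operatorname{tr}B$. ∎

Next, set
$$b(G)=\mathscr A^*G-g,\qquad e(G)=f(0)-\langle G,X\rangle,\qquad K=\{G\in\mathcal F:b(G)\in\mathcal U\}.$$
Fix $Z^*\in\Lambda$ and put $G^*=G_{Z^*}$. Then $G^*\in K$, $b(G^*)=0$ and $e(G^*)=0$.

**Lemma 2.2.** *For every $g\in\partial f(0)$ and $u\in\mathcal U$,*
$$L(u)-f(0)-\langle g,u\rangle=\max_{G\in K}\{\langle b(G),u\rangle-e(G)\}.\tag{2.1}$$
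*Moreover, $\|b(G)\|\le C\sqrt{e(G)}$ on $K$.*

*Proof.* Write $f$ as a maximum over $\mathcal F$, and exchange this maximum with the infimum over $\mathcal V$. This gives (2.1). For $G\in\mathcal F$,
$$e(G)=\sum_{i\in\alpha}(\lambda_i-\lambda)(1-G_{ii})+\sum_{j\in\gamma}(\lambda-\lambda_j)G_{jj}.\tag{2.2}$$
We have $G^2\preceq G$ and $(I-G)^2\preceq I-G$. Thus the entries of $G-G^*$ outside the $\beta\beta$ block are $O(\sqrt{e(G)})$. So is the trace of that block, because the total trace is zero. For $u\in\mathcal U$ the block $(\mathscr Au)_{\beta\beta}$ is scalar. Hence
$$\langle b(G),u\rangle=\langle G-G^*,\mathscr Au\rangle\le C\sqrt{e(G)}\,\|u\|.$$
For $G\in K$, take $u=b(G)$. ∎

## 3. 𝒱𝒰-space decomposition without transversality

Let $P$ be the orthogonal projection of $S_r^0$ onto $\operatorname{range}J=\mathcal N^\perp$. The map $J$ is an isomorphism from $\mathcal V$ onto this range. Hence the equation $P\Phi(u+v)=0$ has a unique local solution $v(u)\in\mathcal V$, which is analytic and $O(\|u\|^2)$. Put
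$$x_u=u+v(u),\qquad \Psi(u)=\Phi(x_u)\in\mathcal N,\qquad \ell(u)=\varphi(x_u)-\langle g,v(u)\rangle.$$
The function $\ell$ and the *obstruction map* $\Psi$ are analytic. The map $\Psi$ is $O(\|u\|^2)$ and does not depend on $g$.

**Theorem 3.1.** *Let $g\in\operatorname{ri}\partial f(0)$. For small $u\in\mathcal U$, the infimum defining $L(u)$ is attained, every minimizer equals $v(u)+O(\|\Psi(u)\|)$, and*
$$L(u)=\ell(u)+\max_{Z\in\Lambda}\langle Z,\Psi(u)\rangle+O\big(\|u\|\,\|\Psi(u)\|\big).\tag{3.1}$$

*Proof.* Choose $Z_0\in\Lambda$ with $0\prec Z_0\prec I$, and let $\sigma$ be the support function of $\mathcal Z-Z_0$. It is Lipschitz, and $\sigma(Y)\ge c\|Y\|$ on $S_r^0$ for some $c>0$. We have $f=f_{Z_0}+\sigma\circ\Phi$ and $\nabla f_{Z_0}(0)=g$.

Put $\ell_0(u)=\ell(u)+\langle Z_0,\Psi(u)\rangle$. For small $u$ and small $w\in\mathcal V$,
$$f(x_u+w)-\langle g,v(u)+w\rangle=\ell_0(u)+\sigma(\Psi(u)+Jw)+O\big((\|u\|+\|w\|)\|w\|\big).\tag{3.2}$$
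Since $\Psi(u)\perp Jw$, we have $\sigma(\Psi(u)+Jw)\ge c'\|w\|$ with $c'>0$. So there is $\rho>0$ such that (3.2) is at least $\ell_0(u)+c'\|w\|/2$ whenever $\|u\|,\|w\|\le\rho$. At $w=0$ it is at most $\ell_0(u)+C\|\Psi(u)\|$.

The minimizers over $\|w\|\le\rho$ therefore satisfy $w=O(\|\Psi(u)\|)$. For small $u$ they are interior to this ball, so by convexity they are exactly the minimizers over $\mathcal V$. The minimizers of $w\mapsto\sigma(\Psi(u)+Jw)$ obey the same bound. Consequently,
$$L(u)=\ell_0(u)+\min_{w\in\mathcal V}\sigma(\Psi(u)+Jw)+O(\|u\|\,\|\Psi(u)\|).$$
Since $\Lambda=\mathcal Z\cap(Z_0+\mathcal N)$, the minimax theorem shows that the minimum equals $\max_{Z\in\Lambda}\langle Z-Z_0,\Psi(u)\rangle$. ∎

**Corollary 3.1.** *Let $g\in\operatorname{ri}\partial f(0)$.*

1. *We have $L(u)=f(0)+\langle g,u\rangle+\max_{Z\in\Lambda}\mathcal Q_Z(u)+O(\|u\|^3)$.*
2. *We have $\Psi\equiv0$ if and only if $\mathcal W$ has local dimension $\dim\mathcal U$ at $0$. This holds under* (T). *If $\Psi\equiv0$, then $L$ is analytic near $0$, the unique minimizer is $v(u)$, and the Hessian form at $0$ is $2\mathcal Q_Z|_{\mathcal U}$ for every $Z\in\Lambda$.*
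3. *If $\Psi\not\equiv0$, let $\Psi_\kappa$ be its first nonzero homogeneous term, of degree $\kappa\ge2$. Then*
$$L(u)=\ell(u)+\max_{Z\in\Lambda}\langle Z,\Psi_\kappa(u)\rangle+O(\|u\|^{\kappa+1}).$$
*Thus $L$ has a Taylor expansion of order $\kappa-1$. It has one of order $\kappa$ exactly when this maximum is a polynomial, which never happens for odd $\kappa$.*

*Proof.* (1) For $Z\in\Lambda$ we have $\ell(u)+\langle Z,\Psi(u)\rangle=f_Z(x_u)-\langle g,v(u)\rangle$. Apply Lemma 2.1 and (3.1).

(2) Locally, $\mathcal W=\{x_u:\Psi(u)=0\}$. The zero set of a nonzero analytic map on $\mathcal U$ has dimension less than $\dim\mathcal U$, which proves the equivalence. If $\Psi\equiv0$, the error terms in Theorem 3.1 vanish, so $L=\ell$. The computation in (1) gives the Hessian.

(3) The expansion follows from (3.1), and the criterion follows from positive homogeneity. The set $\Lambda-Z_0$ contains a ball of $\mathcal N$ about $0$, so
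$$\max_{Z\in\Lambda}\langle Z-Z_0,\Psi_\kappa(u)\rangle\ge c\|\Psi_\kappa(u)\|.$$
A nonzero nonnegative function cannot be a homogeneous polynomial of odd degree. ∎

Part (1) can also be derived from [13, 14], and the smoothness in part (2) from [9–12]. The next theorem gives smoothness in cases where $\Psi\not\equiv0$.

**Theorem 3.2.** *Suppose that $\mathcal N$ is spanned by a unit matrix $N_0$, and write $\Psi=\psi N_0$. For all $g\in\operatorname{ri}\partial f(0)$ outside a semialgebraic set of dimension less than $\dim\mathcal V$, the following are equivalent:*

1. *$L$ is analytic near $0$;*
2. *$L$ is $C^\infty$ near $0$;*
3. *$\psi\ge0$ near $0$, or $\psi\le0$ near $0$.*

*If $r=2$, no $g\in\operatorname{ri}\partial f(0)$ is excluded.*

*Proof.* The set $\Lambda$ is a segment $[Z^-,Z^+]$ in the direction $N_0$, passing through a relative interior point $Z_0$ of $\mathcal Z$. The relative boundary of $\mathcal Z$ is an analytic hypersurface outside a closed semialgebraic set of dimension at most $\dim\mathcal Z-2=\dim\mathcal V-1$. Exclude the image of this set under $Z\mapsto\mathscr A^*G_Z$. If $r=2$, then $\mathcal Z$ is a disc and the set is empty.

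Near $Z^\pm$ the boundary now has an analytic outward unit normal $\mathbf n(Z)\in S_r^0$. Since $Z_0$ is interior, $\pm\langle\mathbf n(Z^\pm),N_0\rangle>0$. Consider the square system
$$\Phi(u+v)=\mu\,\mathbf n(Z),\qquad \operatorname{proj}_{\mathcal V}\big(\nabla f_Z(u+v)-g\big)=0,\tag{3.3}$$
with unknowns $v\in\mathcal V$, $\mu\in\mathbb R$ and $Z$ on the boundary. At $u=0$ it has the solutions $(0,0,Z^\pm)$.

We check that the Jacobian is nonsingular there. A kernel vector satisfies $J\dot v=\dot\mu\,\mathbf n(Z^\pm)$. Pairing with $N_0$ gives $\dot\mu=0$, and then $\dot v=0$. The second equation gives $\dot Z\in\mathcal N$. Since $\dot Z\perp\mathbf n(Z^\pm)$, we get $\dot Z=0$.

Thus (3.3) has analytic solutions $(v^\pm(u),\mu^\pm(u),Z^\pm(u))$. Define the analytic functions
$$L^\pm(u)=f_{Z^\pm(u)}(u+v^\pm(u))-\langle g,v^\pm(u)\rangle.$$
With $w=v^\pm(u)-v(u)=O(\|u\|)$, the first equation in (3.3) reads
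$$\psi(u)N_0+Jw+O(\|u\|\|w\|)=\mu^\pm(u)\,\mathbf n(Z^\pm(u)).$$
Applying $P$ gives $w=O(|\mu^\pm(u)|)$. Pairing with $N_0$ then gives
$$\psi(u)=\mu^\pm(u)\big(\langle\mathbf n(Z^\pm),N_0\rangle+O(\|u\|)\big).$$
Hence $\mu^\pm$ has the sign of $\pm\psi$, and $w=O(|\psi|)$. On the segment $[x_u,x_u+w]$ we have $\nabla f_{Z^\pm(u)}-g=O(\|u\|)$. Therefore $L^\pm=\ell+\langle Z^\pm,\Psi\rangle+O(\|u\||\psi|)$, and
$$L^+(u)-L^-(u)=\psi(u)\big(\|Z^+-Z^-\|+O(\|u\|)\big).\tag{3.4}$$

Suppose that $\pm\psi(u)\ge0$. Then $\mu^\pm(u)\ge0$, so $Z^\pm(u)$ attains the maximum in Lemma 2.1 at $u+v^\pm(u)$. The gradient of $f_{Z^\pm(u)}$ is thus a subgradient of $f$ at that point. By (3.3), $v^\pm(u)$ is a minimizer, and $L(u)=L^\pm(u)$. This proves (3)⇒(1), and (1)⇒(2) is clear.

Under (2), the semialgebraic function $L$ is analytic on a small ball. If $\psi$ took both signs there, the identity theorem would give $L^+=L=L^-$, contradicting (3.4). ∎

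**Example 3.1.** Let $k=1$ and
$$A(u,v)=\begin{pmatrix}v&0&u\\0&-v&u\\u&u&-1\end{pmatrix}.$$
Here $r=2$, $\dim\mathcal N=1$ and $\psi(u)=\sqrt2\,u^2+O(|u|^3)$. For $g=(0,a)$ with $|a|<1$, the function $L$ is analytic near $0$, and
$$L(u)=\big(1+\sqrt{1-a^2}\big)u^2+O(|u|^3).$$
The coefficient is not affine in $a$, so no single track supplies minimizers for all these subgradients.

## 4. Second-order expansion at an arbitrary subgradient

### 4.1. Admissible scalings and the expansion

Let $g\in\partial f(0)$ be arbitrary. Put $M(G)=\operatorname{Diag}(G,I-G)$, and let $\mathcal H\subset\mathbb R^{2n}$ be the sum of the ranges of $M(G)$ over $G\in K$.

A *scaling* consists of an orthonormal basis $(\xi_i)$ of $\mathcal H$ and rational weights $w_i\in[0,1]$. Given a scaling, define
$$z(G)=\Big(\big(\xi_i^TM(G)\xi_j\big)_{ij},\ b(G),\ e(G)\Big),\qquad z^*=z(G^*)=(M^*,0,0).$$
Let $\mathcal L$ be the linear space parallel to $z(\operatorname{aff}K)$. For $G\in\operatorname{aff}K$, the range of $M(G)$ lies in $\mathcal H$. Hence
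$$z(K)=\{(M,b,c)\in z^*+\mathcal L:M\succeq0\}.$$

Give $M_{ij}$ the degree $w_i+w_j$, the coordinates of $b$ the degree $1$, and $c$ the degree $2$. Let $\varepsilon$ be the least positive difference between these degrees. For $z\ne0$, let $\operatorname{in}(z)$ be its nonzero homogeneous component of highest degree. Define
$$\mathcal L_0=\operatorname{span}\{\operatorname{in}(z):0\ne z\in\mathcal L\},\qquad \Sigma=\{(M,b,c)\in z^*+\mathcal L_0:\ M\succeq0,\ c\le\tfrac12\}.$$
The space $\mathcal L_0$ is obtained from $\mathcal L$ by Gaussian elimination. The spectrahedron $\Sigma$ has order at most $2n+1$.

**Definition 4.1.** A scaling is *admissible* if $M^*_{ii}=0$ whenever $w_i>0$, and if $\Sigma$ is bounded and contains a point with $M\succ0$.

Averaging such a point with $z^*$ gives a *strict point*, that is, one with $M\succ0$ and $c<\frac12$.

**Theorem 4.1.** *Let $A$ be affine and let $g\in\partial f(0)$ be arbitrary.*

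1. *An admissible scaling exists.*
2. *For every admissible scaling, the compact convex set $D=\{b:(M,b,c)\in\Sigma\}\subset\mathcal U$ contains $0$, and*
$$L(u)=f(0)+\langle g,u\rangle+\tfrac12h_D(u)^2+O(\|u\|^{2+\varepsilon}).\tag{4.1}$$

*In particular, $D$ does not depend on the admissible scaling. A $\mathcal U$-Hessian exists if and only if $D$ is a possibly degenerate ellipsoid centered at $0$.*

*Proof.* We begin with facts valid for any scaling that satisfies the condition on $M^*$. For $t>0$, let $T_t$ multiply each coordinate of degree $\delta$ by $t^{-\delta}$. This map fixes $z^*$ and acts on $M$ by a congruence. Put $K_t=\{G\in K:e(G)\le t^2/2\}$. Then
$$\Sigma_t:=T_tz(K_t)=\{(M,b,c)\in z^*+T_t\mathcal L:\ M\succeq0,\ c\le\tfrac12\}.$$

Choose a basis $(z_l)$ of $\mathcal L$ adapted to the filtration by highest degree. The vectors $\operatorname{in}(z_l)$ then form a basis of $\mathcal L_0$. If $\delta_l$ is the degree of $\operatorname{in}(z_l)$, then
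$$z_l(t):=t^{\delta_l}T_tz_l=\operatorname{in}(z_l)+O(t^\varepsilon).$$
Use the coordinates $y\mapsto z^*+\sum_ly_lz_l(t)$, with $z_l(0)=\operatorname{in}(z_l)$. In these coordinates, $\Sigma_t$ and $\Sigma$ are given by affine matrix inequalities $B_t(y)\succeq0$ and $B_0(y)\succeq0$. Here $B_t=\operatorname{Diag}(M,\frac12-c)$, and
$$\|B_t(y)-B_0(y)\|\le Ct^\varepsilon\|y\|.\tag{4.2}$$

(1) For $\xi\in\mathcal H$ put
$$|\xi|_t=\max_{G\in K_t}\big(\xi^TM(G)\xi\big)^{1/2}.$$
Some $G\in K$ makes $M(G)$ positive definite on $\mathcal H$. Mixing it with $G^*$ produces such a point in every $K_t$, so $|\cdot|_t$ is a norm. For $t\le1$ we have $(1-t^2)G^*+t^2K_1\subset K_t\subset K_1$, and hence $t|\xi|_1\le|\xi|_t\le|\xi|_1$. By semialgebraicity, each $\xi\ne0$ satisfies
$$|\xi|_t=(a_\xi+o(1))\,t^{\nu(\xi)},\qquad a_\xi>0,\quad\nu(\xi)\in\mathbb Q\cap[0,1].$$

By the triangle inequality, the sets $\{\nu\ge\delta\}\cup\{0\}$ are subspaces. They form a finite flag. Choose an orthonormal basis $(\xi_i)$ adapted to this flag, and put $w_i=\nu(\xi_i)$. Every nonzero combination of basis vectors of a single weight $w$ then has exponent exactly $w$.

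Since $M^*_{ii}\le|\xi_i|_t^2$, the condition on $M^*$ holds. The sets $\Sigma_t$ are uniformly bounded for small $t$. Indeed, $M_{ii}\le t^{-2w_i}|\xi_i|_t^2$, we have $0\le c\le\frac12$, and Lemma 2.2 bounds $b$.

Let $\Sigma'$ be the set of cluster points of $\Sigma_t$ as $t\downarrow0$. By (4.2), $\Sigma'\subset\Sigma$. Let $\mathcal K$ be the common kernel of the matrices $M$ that occur in $\Sigma'$. We claim that $\mathcal K=\{0\}$.

The inclusion $K_t\subset K_{2t}$ gives $T_2\Sigma_t\subset\Sigma_{2t}$, and hence $T_2\Sigma'\subset\Sigma'$. The map $T_2$ sends $M$ to $\Delta M\Delta$, where $\Delta=\operatorname{Diag}(2^{-w_i})$. Therefore $\Delta\mathcal K\subset\mathcal K$. If $\mathcal K\ne\{0\}$, it contains an eigenvector $\eta$ of $\Delta$, which is supported on a single weight $w$. For $\xi=\sum_i\eta_i\xi_i$,
$$\max_{(M,b,c)\in\Sigma_t}\eta^TM\eta=t^{-2w}|\xi|_t^2\longrightarrow a_\xi^2>0.$$
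A cluster point of the maximizers lies in $\Sigma'$ and has $M\eta\ne0$. This contradiction proves the claim.

Averaging finitely many points of $\Sigma'$ now gives a point of $\Sigma$ with $M\succ0$. Strict points are therefore dense in $\Sigma$. By (4.2), each strict point is a limit of points of $\Sigma_t$. Hence $\Sigma$ is bounded, and the scaling is admissible.

(2) Fix any admissible scaling. The sets $\{B_t\succeq0\}$ are uniformly bounded for small $t$. Otherwise, normalizing an unbounded sequence and using (4.2) would give a nonzero recession direction of $\{B_0\succeq0\}$.

Let $y^\circ$ represent a strict point. Then $B_t(y^\circ)\succeq c_0I$ for all small $t\ge0$, with $c_0>0$. By (4.2), for a sufficiently large constant $C'$, the map
$$y\mapsto(1-C't^\varepsilon)y+C't^\varepsilon y^\circ$$
sends each of $\{B_t\succeq0\}$ and $\{B_0\succeq0\}$ into the other when $t$ is small. Thus $D_t:=b(K_t)/t$ is within Hausdorff distance $O(t^\varepsilon)$ of $D$. Also $0\in D$, because $z^*\in\Sigma$.

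Let $R(u)\ge0$ denote the value in (2.1). Let $G$ attain it, and put $t=\sqrt{2e(G)}$. By Lemma 2.2, $t=O(\|u\|)$, and $t=0$ implies $R(u)=0$. If $t>0$, then
$$R(u)\le t\,h_{D_t}(u)-\tfrac12t^2\le\tfrac12h_D(u)^2+O(\|u\|^{2+\varepsilon}).$$
Conversely, $R(u)\ge t\,h_{D_t}(u)-t^2/2$ for every $t>0$. If $h_D(u)>0$, the choice $t=h_D(u)$ gives the matching lower bound. If $h_D(u)=0$, use $R(u)\ge0$. This proves (4.1).

Finally, (4.1) determines $h_D\ge0$. Its square is a quadratic form exactly when $D$ is a centered ellipsoid. ∎

### 4.2. Sharpness under transversality

The following construction imposes arbitrary linear constraints on $K$ while preserving (T).

**Lemma 4.1.** *Let $\mathcal S\subset S_s\times\mathbb R$ be a linear subspace, and let $\pi:S_s\to\mathbb R^d$ be linear. There is an affine $A$ with $k=1$ such that* (T) *holds at $0$, $\mathcal U=\mathbb R^d$, $g=0$ is a subgradient, and*
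$$L(u)=\max\Big\{\langle\pi(W),u\rangle-\tfrac c2:\ (W,c)\in\mathcal S,\ W\succeq0,\ \begin{pmatrix}1-\operatorname{tr}W-c&\operatorname{tr}W\\ \operatorname{tr}W&c\end{pmatrix}\succeq0\Big\}.\tag{4.3}$$

*Proof.* For $(W,c)\in\mathcal S$, put $\widehat W=\operatorname{Diag}(W,\operatorname{tr}W)$ and
$$G(W,c)=\operatorname{Diag}\left(W,\ \frac1{s+1}\begin{pmatrix}(1-\operatorname{tr}W-c)I&\widehat W\\ \widehat W&cI\end{pmatrix}\right).$$
This matrix has trace one. For $W\succeq0$ we have $\|\widehat W\|_2=\operatorname{tr}W$. So $G(W,c)\succeq0$ exactly under the constraints in (4.3).

Let $\gamma$ be the last $s+1$ indices, and let $\beta'$ be the others. Put $O(G)=(G_{\beta'\gamma},G_{\gamma\gamma})$ and $Z^*=G(0,0)_{\beta'\beta'}$. The map $(W,c)\mapsto O(G(W,c))$ is linear and injective. Let $\eta_1=\dots=\eta_l=0$ be linear equations for its range. On this range there are linear maps $\Theta$ and $\tilde\pi$ with
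$$G(W,c)_{\beta'\beta'}=Z^*+\Theta(O),\qquad\pi(W)=\tilde\pi(O).$$
Here $\operatorname{tr}\Theta(O)=-\operatorname{tr}G_{\gamma\gamma}$. Extend both maps linearly to all $O$, keeping this trace identity.

Add new indices $d_1,\dots,d_l$, let $\beta=\beta'\cup\{d_1,\dots,d_l\}$, and pad the matrices above with zeros. Let $E_i$ have ones in positions $(1,d_i)$ and $(d_i,1)$, and zeros elsewhere. Define the linear map
$$\mathcal R(G)=G_{\beta\beta}-(\operatorname{tr}G)Z^*-\Theta(O(G))-\sum_i\eta_i(O(G))E_i\ \in S^0_{|\beta|}.$$
Take $X=\operatorname{Diag}(0_\beta,-\frac12I_\gamma)$, and define $\mathscr A$ on $\mathbb R^d\times S^0_{|\beta|}$ by
$$\mathscr A^*G=\big(\tilde\pi(O(G)),\ \mathcal R(G)\big).$$
Then $J^*Z=(0,Z)$, so (T) holds and $\mathcal U=\mathbb R^d\times\{0\}$. Also $\mathscr A^*G_{Z^*}=0$.

For $g=0$ we have $K=\{G\succeq0:\operatorname{tr}G=1,\ \mathcal R(G)=0\}$. If $G\in K$, its new diagonal entries vanish, and hence its new rows vanish. This forces $\eta_i(O(G))=0$ for all $i$, so $G=G(W,c)$ for some $(W,c)\in\mathcal S$. Conversely, every positive semidefinite $G(W,c)$ lies in $K$. Now apply (2.1). ∎

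**Theorem 4.2.** *Each of the following occurs for some affine $A$ with $k=1$, $g=0$ and* (T) *satisfied.*

1. *Given any linear image $D\subset\mathbb R^d$ of a compact spectrahedron with $0\in D$, we have $L=\chi\circ h_D$, where*
$$\chi(a)=\tfrac13\Big(\sqrt{(1+a)^2+3a^2}-1-a\Big)=\tfrac12a^2+O(a^3).$$
2. *Given any integer $j\ge1$, we have $\mathcal U=\mathbb R$, and near $0$ the function $L$ lies between two positive multiples of $|u|^{2+2/(2^j-1)}$.*

*Proof.* (1) Let $\{y:B(y)\succeq0\}$ be the spectrahedron. The affine map $B$ is injective, by compactness. For a large constant $C$, set $W(y)=\operatorname{Diag}(B(y),C-\operatorname{tr}B(y))/C$, and let $\mathcal S_0$ be the span of these matrices. Affine functions of $y$ are linear functions of $W(y)$. Hence, for some linear $\pi$,
$$D=\pi\{W\in\mathcal S_0:W\succeq0,\ \operatorname{tr}W=1\}.$$
Apply Lemma 4.1 with $\mathcal S=\mathcal S_0\times\mathbb R$. With $a=h_D(u)\ge0$ and $\rho=\operatorname{tr}W$,
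$$L(u)=\max\Big\{a\rho-\tfrac c2:\ \begin{pmatrix}1-\rho-c&\rho\\\rho&c\end{pmatrix}\succeq0\Big\}.$$
We have dropped the constraint $\rho\ge0$, since negative $\rho$ gives a negative value. This is a generalized eigenvalue problem of order two. Its value is the larger root of $\chi(\chi+\frac12)-\frac14(\chi-a)^2=0$, which is $\chi(a)$.

(2) Let $\mathcal S$ consist of the pairs $(W,y_0)$ in which $W$ is block diagonal with blocks
$$\begin{pmatrix}y_{i-1}&y_i\\y_i&a\end{pmatrix},\qquad i=1,\dots,j.$$
Put $\pi(W)=y_j$. The constraints in (4.3) give $y_0=c$, $a\le\sqrt c$ and $y_i^2\le ay_{i-1}$. By induction, $|y_j|\le c^{\theta}$ with $\theta=\frac12(1+2^{-j})$.

For small $c$, the choice $a=\sqrt c/(2j)$ with $y_i^2=ay_{i-1}$ is feasible, with either sign of $y_j$. It gives $|y_j|\ge c^\theta/(2j)$. Maximizing over $c$ shows that $L(u)$ has exact order $|u|^{1/(1-\theta)}$, which is the stated power. ∎

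Thus the sets $D$ in Theorem 4.1 are exactly the linear images of compact spectrahedra that contain $0$, and (T) does not reduce this class. Part (2) shows that $\varepsilon$ cannot be chosen independently of the data.

For $D=[-1,1]^2$ we get $L(u)=\chi(|u_1|+|u_2|)$. This function has no $\mathcal U$-Hessian, and it is nondifferentiable at points arbitrarily close to $0$. It is a counterexample to [8, Theorem 3.4(3)] at a boundary subgradient.

## 5. An application

We now treat $F_k$ itself, which is the setting of [8, Theorem 3.4(1)–(2)]. Thus $\mathscr A$ is the identity on $S_n$, and $g=G^*$. After a rotation within $\beta$, write $G^*=\operatorname{Diag}(\theta_1,\dots,\theta_n)$. Split $\beta$ into $\beta_0$, $\beta_1$ and $\beta_+$, according as $\theta_i=0$, $\theta_i=1$ or $0<\theta_i<1$.

Call $G^*$ *rigid* if $\beta_0\ne\emptyset$ and $\alpha=\emptyset$, or if $\beta_1\ne\emptyset$ and $\gamma=\emptyset$. Let $\mathcal E$ be the space of $E\in S_n$ with $E_{ij}=0$ whenever $\lambda_i=\lambda_j$ or $\theta_i=\theta_j$. On $\mathcal E$ define
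$$\omega_0(E)=\sum_{\lambda_i>\lambda_j,\ \theta_i>\theta_j}\frac{\lambda_i-\lambda_j}{\theta_i-\theta_j}E_{ij}^2,\qquad
\tau(E)=\sum_{i\in\alpha,\ j\in\beta\setminus\beta_1}\frac{E_{ij}^2}{1-\theta_j}-\sum_{i\in\beta\setminus\beta_0,\ j\in\gamma}\frac{E_{ij}^2}{\theta_i}.$$
Put $\delta_\alpha=\lambda_p-\lambda$ and $\delta_\gamma=\lambda-\lambda_{q+1}$ when these are defined, and write $a_+=\max(a,0)$. For nonrigid $G^*$, define a function $\omega$ on a subspace $\mathcal E'$ as follows.

| Case | $\mathcal E'$ | $\omega-\omega_0$ |
|---|---|---|
| I. $\beta_0=\beta_1=\emptyset$ | $\mathcal E$ | $0$ |
| II. $\beta_0\ne\emptyset$, $\beta_1=\emptyset$ | $\mathcal E$ | $\delta_\alpha\big(r\Vert E_{\alpha\beta_0}\Vert_2^2-\tau\big)_+$ |
| III. $\beta_0=\emptyset$, $\beta_1\ne\emptyset$ | $\mathcal E$ | $\delta_\gamma\big(r\Vert E_{\beta_1\gamma}\Vert_2^2+\tau\big)_+$ |
| IV. $\beta_0,\beta_1\ne\emptyset$ | $\{E\in\mathcal E:E_{\alpha\beta_0}=0,\ E_{\beta_1\gamma}=0\}$ | $\delta_\alpha(-\tau)_++\delta_\gamma\tau_+$ |

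**Theorem 5.1.** *Let $G^*\in\partial F_k(X)$, with $p<k<q$.*

1. *If $G^*$ is rigid, then $L$ is affine. Otherwise,*
$$L(U)=F_k(X)+\langle G^*,U\rangle+\max_{E\in\mathcal E'}\{\langle E,U\rangle-\omega(E)\}+O(\|U\|^3).$$
2. *If $G^*$ is a relative interior subgradient, is a projection, or is rigid, then $L$ is analytic near $0$. In every other case no $\mathcal U$-Hessian exists.*
3. *If $X$ is not a multiple of $I$, the second-order term equals $\mathcal Q_{Z^*}$ on $\mathcal U$ if and only if $G^*\in\operatorname{ri}\partial F_k(X)$.*

*Proof.* (1) The set $K$ consists of the $G\in\mathcal F$ with $G_{\beta\beta}=Z^*+sI$ for some $s$. The trace condition reads
$$rs=\operatorname{tr}(I-G)_{\alpha\alpha}-\operatorname{tr}G_{\gamma\gamma}.\tag{5.1}$$
If $\beta_0\ne\emptyset$, then $s\ge0$. If $\beta_1\ne\emptyset$, then $s\le0$. In the rigid case (5.1) forces $K=\{G^*\}$, so $L$ is affine.

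Otherwise put $I_0=\beta_0\cup\gamma$ and $I_1=\alpha\cup\beta_1$. Each $G\in K$ has the form
$$G=G^*+E+C^0-C^1+sI_{\beta_+},\tag{5.2}$$
where $E\in\mathcal E'$, the matrix $C^i$ is supported on $I_i\times I_i$, and
$$C^0_{\beta_0\beta_0}=sI,\qquad C^1_{\beta_1\beta_1}=-sI,\qquad rs=\operatorname{tr}C^1_{\alpha\alpha}-\operatorname{tr}C^0_{\gamma\gamma}.$$
In case IV, $s=0$ and the rows $\beta_0\cup\beta_1$ of $G-G^*$ vanish. We include these conditions in the parametrization.

Take $E=0$ and diagonal $C^0,C^1$, with small positive entries on $\gamma$ and $\alpha$. Since $G^*$ is not rigid, we can arrange $s>0$ in case II, $s<0$ in case III, and $s=0$ in case IV. The resulting point of $K$ shows that $\mathcal H=\mathbb R^{2n}$ in cases I–III. In case IV, $\mathcal H$ omits exactly the coordinates $\beta_0$ of the first block and $\beta_1$ of the second. At this point $M(G)$ is positive definite on $\mathcal H$, so (5.2) parametrizes $\operatorname{aff}K$.

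Use the coordinate basis of $\mathcal H$. Give weight $1$ to $I_0$ in the first block and to $I_1$ in the second, and weight $0$ to the other coordinates. Then $\varepsilon=1$. A direction with $(C^0,C^1)\ne0$ has highest degree $2$, and its initial part records $C^0$, $C^1$ and $e$. Any other nonzero direction has $s=0$ and highest degree $1$, and its initial part records $E$.

Taking Schur complements, we find that $\Sigma$ is described by the linear conditions above, together with $b=E$ and
$$C^0\succeq(EG^{*\dagger}E)_{I_0I_0},\qquad C^1\succeq\big(E(I-G^*)^\dagger E\big)_{I_1I_1},\tag{5.3}$$
$$c=\sum_{i\in\alpha}(\lambda_i-\lambda)C^1_{ii}+\sum_{j\in\gamma}(\lambda-\lambda_j)C^0_{jj}\le\tfrac12.$$
The last inequality bounds $C^1_{\alpha\alpha}$ and $C^0_{\gamma\gamma}$. It therefore bounds $s$, $C^0$, $C^1$ and $E$. The diagonal choice above gives $M\succ0$. The scaling is thus admissible.

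Now minimize $c$ for fixed $E$. The blocks $C^0_{\beta_0\gamma}$ and $C^1_{\alpha\beta_1}$ can be chosen equal to the corresponding blocks of the right sides of (5.3). Let $a_\alpha,a_\gamma\ge0$ be the traces of the excess in (5.3) on $\alpha$ and $\gamma$; an empty block contributes nothing. For given $a_\alpha,a_\gamma$, the least value of $c$ is
$$\omega_0(E)+\delta_\alpha a_\alpha+\delta_\gamma a_\gamma,\qquad\text{and}\qquad rs=\tau(E)+a_\alpha-a_\gamma.$$
The remaining constraint is $s\ge\|E_{\alpha\beta_0}\|_2^2$ in case II, $-s\ge\|E_{\beta_1\gamma}\|_2^2$ in case III, and $s=0$ in case IV. Minimizing over $a_\alpha,a_\gamma$ gives $\omega(E)$.

Hence $D=\{E\in\mathcal E':\omega(E)\le\frac12\}$. Extend $\omega$ by $+\infty$ off $\mathcal E'$. By homogeneity, $\omega$ and $\frac12h_D^2$ are conjugate convex functions. Theorem 4.1 now proves (1).

(2) The interior case follows from Corollary 3.1(2), and the rigid case from (1). If $G^*$ is a projection, the rows $\beta$ of $G-G^*$ vanish on $K$. Then, with $F_0=0$,
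$$L(U)=\langle Z^*,(X+U)_{\beta\beta}\rangle+F_p\big((X+U)_{\alpha\cup\gamma,\alpha\cup\gamma}\big).$$
The last term is either affine or taken at a spectral gap, so $L$ is analytic near $0$.

In all remaining cases $\beta_+\ne\emptyset$. If a $\mathcal U$-Hessian existed, conjugacy would make $\omega-\omega_0$ a quadratic form on $\mathcal E'$. We show that it is not one.

In case II, the bracket in the table is negative when $E$ has a single nonzero symmetric pair of entries in $\alpha\times\beta_+$. It equals $(r-1)E_{ij}^2>0$ for a single pair in $\alpha\times\beta_0$. So $\omega-\omega_0$ vanishes on an open set without vanishing identically. Case III is symmetric. In case IV, $\tau$ takes both signs, so $\omega-\omega_0$ agrees with two different quadratic forms on open sets.

(3) The conjugate of $\omega_0$ on $\mathcal E$ is
$$\sum_{\lambda_i>\lambda_j}\frac{\theta_i-\theta_j}{\lambda_i-\lambda_j}U_{ij}^2=\mathcal Q_{Z^*}(U).$$
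This is the second-order term in case I. In cases II and III we have $\omega\ne\omega_0$, and in case IV we have $\mathcal E'\ne\mathcal E$, so the conjugates differ. In the rigid case $L$ is affine, whereas $\mathcal Q_{Z^*}\ne0$ because $X$ is not scalar. ∎

**Remark 5.1.** Take $X=\operatorname{Diag}(1,0,0,0)$, $k=2$ and $Z^*=\operatorname{Diag}(\frac12,\frac12,0)$. Let the only nonzero entries of $U$ be $U_{14}=U_{41}=y$. Theorem 5.1 gives $L(U)=1+y^2/3+O(|y|^3)$, whereas $\mathcal Q_{Z^*}(U)=y^2$. To second order, the smaller value is reached at $V=\operatorname{Diag}(0,1,1,-2)$, which does not tend to zero.

The second epi-derivative of $F_k$ equals $2\mathcal Q_{Z^*}$ on a critical cone containing $\mathcal U$, and is $+\infty$ elsewhere [13]. The form $\mathcal Q_{Z^*}$ does not depend on the $\mathcal V$-component. Hence minimizing the epi-derivative over $\mathcal V$ does not recover the expansion of $L$.

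## 6. Conclusions

For affine matrix families, the $\mathcal U$-Lagrangian of the sum of the largest eigenvalues has a second-order expansion at every subgradient, and we have determined the class of possible second-order terms. At relative interior subgradients, an analytic obstruction map locates the first possible loss of smoothness. It decides smoothness for almost every subgradient when the obstruction space is a line. For the function of a matrix variable, the classification covers all subgradients.

Two questions remain open here. We have no criterion for $C^\infty$ smoothness when $\dim\mathcal N\ge2$ and $\Psi$ has even order. Also, although a proposed scaling can be checked by linear algebra and semidefinite feasibility problems, we give no efficient procedure for finding one in general.

## References

[1] Lewis, A. S., Overton, M. L. (1996). Eigenvalue optimization. *Acta Numer.* 5:149–190.

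[2] Overton, M. L., Womersley, R. S. (1993). Optimality conditions and duality theory for minimizing sums of the largest eigenvalues of symmetric matrices. *Math. Program.* 62:321–357.

[3] Hiriart-Urruty, J.-B., Ye, D. (1995). Sensitivity analysis of all eigenvalues of a symmetric matrix. *Numer. Math.* 70:45–72.

[4] Overton, M. L., Womersley, R. S. (1995). Second derivatives for optimizing eigenvalues of symmetric matrices. *SIAM J. Matrix Anal. Appl.* 16:697–718.

[5] Shapiro, A., Fan, M. K. H. (1995). On eigenvalue optimization. *SIAM J. Optim.* 5:552–569.

[6] Lemaréchal, C., Oustry, F., Sagastizábal, C. (2000). The $\mathcal U$-Lagrangian of a convex function. *Trans. Amer. Math. Soc.* 352:711–729.

[7] Oustry, F. (1999). The $\mathcal U$-Lagrangian of the maximum eigenvalue function. *SIAM J. Optim.* 9:526–549.

[8] Huang, M., Lu, Y., Yuan, J. L., Li, Y. (2020). A decomposition algorithm for the sums of the largest eigenvalues. *Numer. Funct. Anal. Optim.* DOI: 10.1080/01630563.2020.1813758.

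[9] Mifflin, R., Sagastizábal, C. (2003). Primal-dual gradient structured functions: second-order results; links to epi-derivatives and partly smooth functions. *SIAM J. Optim.* 13:1174–1194.

[10] Lewis, A. S. (2002). Active sets, nonsmoothness, and sensitivity. *SIAM J. Optim.* 13:702–725.

[11] Miller, S. A., Malick, J. (2005). Newton methods for nonsmooth convex minimization: connections among $\mathcal U$-Lagrangian, Riemannian Newton and SQP methods. *Math. Program.* 104:609–633.

[12] Shapiro, A. (2003). On a class of nonsmooth composite functions. *Math. Oper. Res.* 28:677–692.

[13] Torki, M. (1999). First- and second-order epi-differentiability in eigenvalue optimization. *J. Math. Anal. Appl.* 234:391–416.

[14] Mohammadi, A., Sarabi, M. E. (2020). Twice epi-differentiability of extended-real-valued functions with applications in composite optimization. *SIAM J. Optim.* 30:2379–2409.

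[15] Bonnans, J. F., Shapiro, A. (2000). *Perturbation Analysis of Optimization Problems*. New York: Springer.

[16] Feng, F., Ding, C., Li, X. (2024). A quadratically convergent semismooth Newton method for nonlinear semidefinite programming without generalized Jacobian regularity. arXiv:2402.13814.

[17] Bao, C., Ding, C., Feng, F., Li, J. (2026). Stratification for nonlinear semidefinite programming. arXiv:2601.08362.

[18] Hiriart-Urruty, J.-B., Seeger, A. (1989). The second-order subdifferential and the Dupin indicatrices of a non-differentiable convex function. *Proc. London Math. Soc.* 58:351–365.

[19] Drusvyatskiy, D., Wolkowicz, H. (2017). The many faces of degeneracy in conic optimization. arXiv:1706.03705.

[20] Sturm, J. F. (2000). Error bounds for linear matrix inequalities. *SIAM J. Optim.* 10:1228–1248.

[21] Sremac, S., Woerdeman, H. J., Wolkowicz, H. (2019). Error bounds and singularity degree in semidefinite programming. arXiv:1908.04357.

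[22] Rockafellar, R. T. (1970). *Convex Analysis*. Princeton: Princeton University Press.

[23] Bochnak, J., Coste, M., Roy, M.-F. (1998). *Real Algebraic Geometry*. Berlin: Springer.

[24] Kato, T. (1976). *Perturbation Theory for Linear Operators*, 2nd ed. Berlin: Springer.
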